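# The independent path theorem for prescribed weights in random temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independent path theorem of Pósfai and Hövel gives the size of the controllable subspace of a temporal network when every link carries a new generic weight at every time step. We remove this requirement for sparse hidden parameter networks with independent time steps, average degree above one, and a single input node. The weights may be any nonzero elements of any field, provided that they are fixed before the network is drawn. For every control time, the ratio of the controllable dimension to the number of independent paths tends to one in probability. For Poisson degrees the two numbers are equal with high probability if the control time is sublinear in the number of nodes, and their expected difference stays bounded up to any fixed fraction of the saturation time. We also prove that the controllable fraction grows linearly and then saturates, at a value given by a variational formula that does not involve the weights.

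## I. Introduction

Our ability to steer a complex system depends both on which of its elements interact and on how strongly they do so. Structural controllability sets the second aspect aside by treating the link weights as free parameters, which turns control into a question about the network [1, 2]. Pósfai and Hövel carried this approach over to temporal networks [3]. Their independent path theorem identifies the size of the structurally controllable subspace with the maximum number of independent time-respecting paths. For random networks they argued, using branching processes, matching approximations and simulations, that this number first grows linearly with the control time and then saturates. Later work examined the benefits of temporality [4], self-links of unit weight [5], undirected links [6] and generic weights in continuous time [7]. Strong structural controllability, which asks for control under all weights at once, is governed by a separate graph criterion [8].

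The independent path theorem holds for almost all weights, but the most common choices lie in a set of measure zero. This is the case for unweighted networks, and also when a link has the same strength each time it appears. The theorem can then fail. Suppose that nodes $A$ and $B$ hold independent signals, and that both pass them to nodes $C$ and $D$. There are two independent paths, yet with unit weights $C$ and $D$ always have the same state.

In this paper, we show that in a class of random temporal networks such losses are asymptotically negligible for every prescribed choice of nonzero weights. The closest results that we know of concern a single sparse random matrix, whose rank does not depend on the nonzero entries up to an error $o(N)$, where $N$ is its size [9, 10]. They do not settle our question: control by one input takes of the order of $N$ time steps, so even a bounded loss per step could destroy the controllable subspace. Ranks of long products have been studied for dense matrices over finite fields [11]. Our main tool is an inequality that joins two long products of sparse matrices, so that errors add up over logarithmically many scales instead of over all time steps.

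## II. Controllability with prescribed weights

Let $n_{ij}(t)$ be the number of links from node $i$ to node $j$ in step $t$, where $i,j\in\{1,\dots,N\}$. These links lead from layer $t$ to layer $t+1$, and each has weight $w_{ij}(t)$, a nonzero element of a field $\mathbb F$. With a single input node $v$, the dynamics is

$$x(t+1)=\mathbf A(t)x(t)+e_vu(t),\qquad \mathbf A(t)_{ji}=n_{ij}(t)\,w_{ij}(t).\tag{1}$$

We set the target time to $0$, so the intervention points are $(v,t)$ with $-\Delta t<t\le0$. The propagator is $\mathbf P(r,s)=\mathbf A(r-1)\cdots\mathbf A(s)$, with $\mathbf P(s,s)=\mathbf I$. The columns of the controllability matrix are $f_t=\mathbf P(0,t)e_v$. We compare three quantities:

- $N_w(\Delta t)$ is the rank of this matrix, i.e. the largest number of nodes whose final states can be set freely with the given weights.
- $N_{\rm C}(\Delta t)$ is the maximum number of independent paths from intervention points to layer $0$. Paths are independent if they never visit the same node in the same layer.
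- $N_{\rm R}(\Delta t)$ is the number of intervention points that have a path to layer $0$.

By Menger's theorem, some set of $N_{\rm C}$ node copies meets all paths from the intervention points to layer $0$. The controllability matrix factors through this set, hence

$$N_w\le N_{\rm C}\le N_{\rm R}.\tag{2}$$

The independent path theorem [3] states that $N_w=N_{\rm C}$ for generic real weights. In particular, equality holds when the $w_{ij}(t)$ are algebraically independent over $\mathbb Q$.

## III. Analytical results for model networks

We use a Poisson version of the hidden parameter model of [3]. Fix the average degree $c$ and two random variables $\xi,\zeta$ with mean $1$, both bounded below by a constant $a>0$. For each $N$, fix a list of $N$ numbers $\zeta_i\ge a$ with sum $N$, whose empirical distribution converges to the law of $\zeta$. We assume that, for some fixed $\delta>0$,

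$$\kappa:=N^{-2}\sum_i\zeta_i^2\le N^{-\delta}.\tag{3}$$

Note that $\kappa\ge1/N$. The time steps are generated independently. In step $t$, the out-parameters $\xi_i(t)$ are independent copies of $\xi$, and the in-parameters $\zeta_j(t)$ are an independent uniform shuffle of the list. Given these, the $n_{ij}(t)$ are independent Poisson variables with means $c\,\xi_i(t)\zeta_j(t)/N$. Unlike in [3], the number of links and the out-parameters are thus sampled rather than fixed.

The choice $\xi=\zeta=1$ gives Erdős–Rényi networks, with $\kappa=1/N$. A Pareto variable $\xi$ and the list $\zeta_i\propto i^{-1/(\gamma_{\rm in}-1)}$ give scale-free networks [12] with any exponents $\gamma_{\rm in},\gamma_{\rm out}>2$. Here $\kappa=O(1/N)$ if $\gamma_{\rm in}>3$.

In terms of the generating functions of the limiting degree distributions, let

$$g_{\rm out}(\beta)=1-G_{\rm out}(1-\beta)=1-\mathbb E e^{-c\xi\beta},\qquad g_{\rm in}(\alpha)=1-G_{\rm in}(1-\alpha)=1-\mathbb E e^{-c\zeta\alpha}.$$

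Their largest fixed points $S_{\rm out}$ and $S_{\rm in}$ are positive exactly when $c>1$. We define

$$J(p,\alpha)=\max_{0\le\beta\le1}\big[p\,g_{\rm out}(\beta)-c\alpha\beta\big],\qquad \rho=\inf\sum_{t=1}^{L}J\big(g_{\rm in}(\alpha_{t-1}),\alpha_t\big).\tag{4}$$

The infimum is over all $L\geq1$ and all sequences in $[0,1]$ with $\alpha_0=1$ and $\alpha_L=0$.

**Theorem:** *Consider the above model with $c>1$. Let the field and the nonzero weights be arbitrary, but fixed before the network is drawn. Then $\rho>0$, and with $\Delta\tau^*=\rho/S_{\rm out}$ the following statements hold, uniformly in the field and the weights.*

*(i) For every $\varepsilon>0$ there is a constant $C$ such that, for large $N$ and all $\Delta t\le(1-\varepsilon)\Delta\tau^*N$,*

$$\mathbb E[N_{\rm C}-N_w]\le\mathbb E[N_{\rm R}-N_w]\le C\kappa\,\Delta t.\tag{5}$$

*(ii) If $N\to\infty$ and $\Delta t\to\infty$ at any rate, then in probability*

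$$\frac{N_w}{\min(S_{\rm out}\Delta t,\rho N)}\to1,\qquad \frac{N_{\rm C}}{\min(S_{\rm out}\Delta t,\rho N)}\to1.\tag{6}$$

*(iii) If $N\to\infty$, $T\to\infty$ and $T\le\exp(N^{1/50})$, then $N^{-1}\operatorname{rank}\mathbf P(0,-T)\to\rho$ in probability.*

The proof is given in the Supplementary Information. By part (i), $N_w=N_{\rm C}$ with high probability whenever $\kappa\Delta t\to0$. Together with part (ii), this shows that $N_w/N_{\rm C}\to1$ in probability for every sequence of control times.

For Erdős–Rényi networks, and for scale-free networks with $\gamma_{\rm in}>3$, the bound (5) is $O(\Delta t/N)$. Below saturation we therefore lose only a bounded number of dimensions on average, even when we control a finite fraction of the network.

This order is optimal for $\mathbb E[N_{\rm R}-N_w]$. In the Erdős–Rényi case, with probability $ce^{-c}/N$ the only link leaving $(v,t)$ ends at $(v,t+1)$. Independently, $(v,t+1)$ reaches layer $0$ with probability at least $S_{\rm out}-o(1)$. The two interventions then have proportional effects, whatever the weights are.

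For $\Delta t=\Delta\tau N$, part (ii) gives the controllable fraction

$$n_{\rm C}(\Delta\tau)=\min(S_{\rm out}\Delta\tau,\ \rho).\tag{7}$$

The linear law proposed in [3] for small $\Delta\tau$ thus holds all the way to $\Delta\tau^*$. The plateau, approximated there with two and three layers, equals $\rho$. For $c\le1$ we have $\rho=0$, and $N_{\rm C}/N\to0$ in probability for all control times.

With generic weights and a bounded number of layers, counting independent paths is a matching problem, for which variational formulas are familiar [13, 14]. The point of the theorem is that one constant governs all prescribed weights and times of order $N$.

## IV. Conclusions

In supercritical hidden parameter networks with independent time steps and a single input, the number of independent paths gives the controllable dimension to leading order, whichever nonzero weights were prescribed. This covers unweighted networks, weights that are constant in time, and linear dynamics over finite fields. The theorem does not cover weights adapted to the realized links, and it says nothing about control energy. The effects of temporal correlations and of self-interactions at every node are left open.

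## V. Supplementary Information

Constants may depend on the model and on $\varepsilon$, but never on the field, the weights or the input node. We take $N$ large, and we call a probability *negligible* if it decays faster than every power of $N$.

Several of the techniques are borrowed. Adding a few random vectors to suppress short linear relations is the pinning idea of Coja-Oghlan et al. [9], developed further in [10]. We use versions of it in Lemmas 2 and 4. The concavity of the expected rank under Poisson sampling is due to Dughmi, Roughgarden and Yan [15]. Interpolation, thinning, and differentiation with respect to the link density are standard in spin glass and percolation theory. We prove the forms that we need.

### A. Rank of the propagator

#### 1. Concentration

**Lemma 1:** *Let $X$ be a function of $k$ consecutive matrices $\mathbf A(t)$ that changes by at most $1$ when one row or one column of one matrix is altered. Then $\operatorname{Var}X\le5kN$ and $\mathbb P(|X-\mathbb EX|\ge s)\le2\exp[-s^2/(10kN)]$.*

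*Proof:* Generate a step in two independent parts. First give each node its out-parameter and its links to positions of the list. These are $N$ independent choices, and each affects one column. Then match the positions to the nodes by a uniform permutation, exposed one value at a time. Two continuations of the permutation can be coupled to differ by a transposition, which alters two rows. The Doob martingale therefore has $kN$ differences bounded by $1$ and $kN$ differences bounded by $2$. Orthogonality of the differences and Azuma's inequality give the claims. ∎

The lemma applies to the rank of any product in which the $k$ matrices appear once each and the other factors are fixed. Its proof also applies to a function of one shuffle that changes by at most $2$ under a transposition.

#### 2. A single time step

Fix vectors $y_1,\dots,y_N$ and a probability distribution $\pi$ on their indices. A *single* is a vector $y_j$ with $j$ drawn from $\pi$. A *combination* is a sum $\sum_{l=1}^Dw_{j_l}y_{j_l}$. Here $D$ has generating function $G_{\rm out}$, the $j_l$ are drawn independently from $\pi$, and $w_1,\dots,w_N$ are fixed nonzero coefficients. Let $NH(\alpha)$ be the expected dimension of the span of ${\rm Poisson}(c\alpha N)$ independent singles.

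**Lemma 2:** *Let $z_1,\dots,z_n$ be independent combinations, each with its own coefficients, and let $p=n/N\le1$. Then*

$$\frac1N\,\mathbb E\dim\operatorname{span}(z_1,\dots,z_n)=\min_{0\le\alpha\le1}\big[J(p,\alpha)+H(\alpha)\big]+O(N^{-1/6}).$$

*The implied constant depends only on an upper bound for $c$.*

*Proof:* For a subspace $W$, put $\beta(W)=\pi\{j:y_j\notin W\}$. A combination $z$ has a summand outside $W$ with probability $g_{\rm out}(\beta(W))$. This is an upper bound for $\mathbb P(z\notin W)$.

*Pinning.* Given a random subspace $W_0$, let $W_\theta$ be spanned by $W_0$ and the first $\theta$ terms of an independent sequence of singles. Put $b_\theta=\mathbb E\beta(W_\theta)$ and $\Theta=\lceil N^{5/6}\rceil$. Write $\langle\cdot\rangle$ for the average over $0\le\theta<\Theta$. Since $b_\theta$ is nonincreasing, $\langle b_\theta-b_{\theta+m}\rangle\le m/\Theta$.

Let $z$ be an independent combination. Suppose that $z\in W_\theta$ although one of its summands is not in $W_\theta$. Then this summand lies in the span of $W_\theta$ and the other summands. Given $D=d\geq1$, this has probability at most $d(b_\theta-b_{\theta+d-1})$. The averaged probability is thus at most $\min(1,d^2/\Theta)\le d/\sqrt\Theta$, and so

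$$0\le\big\langle\mathbb E\,g_{\rm out}(\beta(W_\theta))-\mathbb P(z\notin W_\theta)\big\rangle\le c/\sqrt\Theta.\tag{8}$$

The first term does not depend on the coefficients of $z$. Add $\theta$ singles to $z_1,\dots,z_n$, and replace the $z_i$ one at a time by combinations with unit coefficients. Apply (8) with $W_0$ spanned by the other $n-1$ combinations: each replacement changes the averaged expected dimension by at most $c/\sqrt\Theta$. The added singles contribute at most $\Theta$, and replacing $n$ by a ${\rm Poisson}(pN)$ variable costs $O(\sqrt N)$.

It therefore suffices to estimate $R_0(p,0)$, defined as follows. Let $W$ be the span of ${\rm Poisson}(pN)$ unit combinations, ${\rm Poisson}(c\alpha N)$ singles and $\theta$ further singles, and let $R_\theta(p,\alpha)=N^{-1}\mathbb E\dim W$. Then

$$\partial_pR_\theta=\mathbb P(z\notin W),\qquad\partial_\alpha R_\theta=c\,\mathbb E\beta(W).$$

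*Upper bound.* Along the segment from $(0,\alpha)$ to $(p,0)$, parametrized by $[0,1]$, the derivative of $R_0$ is at most $\mathbb E[p\,g_{\rm out}(\beta(W))-c\alpha\beta(W)]\le J(p,\alpha)$. Hence $R_0(p,0)\le J(p,\alpha)+H(\alpha)$.

*Lower bound.* When two vectors are added to $W$, the second difference of the dimension is $-1$ if they are nonzero and parallel modulo $W$, and $0$ otherwise. The second derivative of $R_\theta$ in a direction $(\dot p,\dot\alpha)$ is therefore

$$-N\,\mathbb E\sum_{\mathcal K}\big(\dot p\,\mathbb P(z\in\mathcal K\mid W)+c\dot\alpha\,\pi\{j:y_j\in\mathcal K\}\big)^2\le0,$$

where $\mathcal K$ runs over these parallel classes. Thus $R_\theta$ is concave. With $W_0$ spanned by ${\rm Poisson}(pN)$ unit combinations, the tangent plane at $(p,0)$ gives

$$H(\alpha)\le R_\theta(0,\alpha)\le R_\theta(p,0)-p\,\mathbb P(z\notin W_\theta)+c\alpha b_\theta.$$

Choose $\alpha=p\,g'_{\rm out}(b_\theta)/c\in[0,1]$. Since $g_{\rm out}$ is concave, $J(p,\alpha)=p\,g_{\rm out}(b_\theta)-c\alpha b_\theta$. Add this to both sides and average over $\theta$. Using (8) and $0\le g'_{\rm out}\le c$, we get

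$$\min_\alpha[J(p,\alpha)+H(\alpha)]\le R_0(p,0)+\frac\Theta N+\frac c{\sqrt\Theta}+c\,\big\langle\mathbb E|\beta(W_\theta)-b_\theta|\big\rangle.$$

To bound the last term, take $m=\lceil N^{2/3}\rceil$ and $Y=m^{-1}\mathbb E[\dim W_{\theta+m}-\dim W_\theta\mid W_\theta]$. Then $Y\le\beta(W_\theta)$ and $\mathbb EY\ge b_{\theta+m}$. Both dimensions have variance $O(N)$. Indeed, the Efron–Stein inequality applies once the number of combinations is given, and the conditional mean is 1-Lipschitz in that number. Consequently

$$\mathbb E|\beta(W_\theta)-b_\theta|=2\,\mathbb E\big(b_\theta-\beta(W_\theta)\big)_+\le2\,\mathbb E(b_\theta-Y)_+\le2(b_\theta-b_{\theta+m})+O(\sqrt N/m).$$

The average of the right side is $O(N^{-1/6})$. ∎

#### 3. Short time windows

For a matrix $\mathbf Q$ with $N$ columns, let $Nh_{\mathbf Q}(p)$ be its expected rank when each column is kept independently with probability $p$. Put

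$$\hat g(\alpha)=1-\frac1N\sum_ie^{-c\zeta_i\alpha},\qquad(\Phi h)(p)=\min_{0\le\alpha\le1}\big[J(p,\alpha)+h(\hat g(\alpha))\big].$$

We claim that for fixed $\mathbf Q$ and one random step $\mathbf A=\mathbf A(t)$,

$$\mathbb E\sup_p|h_{\mathbf{QA}}(p)-\Phi h_{\mathbf Q}(p)|=O(N^{-1/6}).\tag{9}$$

Given the shuffle, the columns of $\mathbf{QA}$ are independent combinations of the columns of $\mathbf Q$, with $\pi_j=\zeta_j(t)/N$. The number of kept columns has mean $pN$ and variance at most $N$, and $J$ is 1-Lipschitz in $p$. By Lemma 2, the conditional mean of $h_{\mathbf{QA}}(p)$ is $\min_\alpha[J(p,\alpha)+H(\alpha)]+O(N^{-1/6})$.

The set of indices hit by ${\rm Poisson}(c\alpha N)$ singles has mean size $N\hat g(\alpha)$, with variance at most $N$. After averaging over the shuffle, this set is uniform given its size. Hence $\mathbb EH(\alpha)=h_{\mathbf Q}(\hat g(\alpha))+O(N^{-1/2})$.

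Finally, $H(\alpha)$ and $h_{\mathbf{QA}}(p)$ have variance $O(1/N)$ by Lemma 1 and the remark after it. They are Lipschitz with constants $c$ and $1$. A grid of mesh $N^{-1/4}$ shows that their expected uniform distances from their means are $O(N^{-1/4})$. This proves (9).

The map $\Phi$ does not increase uniform distances, and $h_{\mathbf I}(p)=p$. Iterating (9), we obtain for any $L$ consecutive steps

$$\mathbb E\big|N^{-1}\operatorname{rank}\mathbf P(t+L,t)-r_L\big|=O(LN^{-1/6}),\tag{10}$$

where

$$r_L=\min_{\alpha_1,\dots,\alpha_L\in[0,1]}\Big[J(1,\alpha_1)+\sum_{s=2}^LJ(\hat g(\alpha_{s-1}),\alpha_s)+\hat g(\alpha_L)\Big].$$

**Lemma 3:** *(a) For every $\varepsilon>0$ there is a fixed $L$ with $r_L\le\rho+\varepsilon$ for large $N$. If $c\le1$, then $\rho=0$.*

*(b) If $c>1$, then $\rho>0$ and $\inf_Lr_L\ge\rho-o(1)$. This remains true if $r_L$ is computed with an average degree $c_N\to c$.*

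*Proof:* Call $\ell(\alpha,\alpha')=J(g_{\rm in}(\alpha),\alpha')\ge0$ the cost of a move from $\alpha$ to $\alpha'$. It is nondecreasing in $\alpha$, nonincreasing in $\alpha'$, and $c$-Lipschitz in each. Since $g_{\rm out}$ is concave with slope $c$ at $0$, the cost vanishes exactly when $\alpha'\ge g_{\rm in}(\alpha)$. The cost $\hat\ell$ built from $\hat g$ and $c_N$ converges to $\ell$. By the Lipschitz bounds, $\sigma=\sup|\hat\ell-\ell|\to0$.

(a) Insert a nearly optimal sequence of (4), including its endpoints, into the definition of $r_L$, and use $J(1,1)=\hat g(0)=0$. If $c\le1$, the iterates of $g_{\rm in}$ lead from $1$ arbitrarily close to $0$ at no cost. A last move from $\alpha$ to $0$ costs at most $c\alpha$.

(b) We have $\ell(\alpha,\alpha)>0$ for $0<\alpha<S_{\rm in}$. Every sequence crosses the level $S_{\rm in}/2$ downwards, so $\rho\ge\ell(S_{\rm in}/2,S_{\rm in}/2)>0$.

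Extend a minimizer of $r_L$ by $1$ at the beginning and $0$ at the end. Along this sequence, $\sum(\ell-\sigma)_+\le\sum\hat\ell\le r_L$. By monotonicity, keeping only the strict running minima does not increase the first sum. We may thus take the sequence to be decreasing.

Fix a small $\varepsilon>0$, and let $m>0$ be the minimum of $\ell(\alpha,\alpha)$ on $[\varepsilon,S_{\rm in}-\varepsilon]$. Let $\alpha_s$ be the first term that is at most $S_{\rm in}-\varepsilon$, and let $\alpha_{s'}$ be the first term below $\varepsilon$. Each move between them has $\ell\ge m$, and hence $(\ell-\sigma)_+\ge(1-\sigma/m)\ell$.

Now form a new sequence. Iterate $g_{\rm in}$ from $1$, at no cost, until the value is below $S_{\rm in}+\varepsilon$, and continue with $\alpha_s,\dots,\alpha_{s'},0$. The move to $\alpha_s$ costs at most $\ell(\alpha_{s-1},\alpha_s)+2c\varepsilon$, and the last move costs at most $c\varepsilon$. Therefore $\rho\le r_L/(1-\sigma/m)+\sigma+3c\varepsilon$ for all $L$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

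#### 4. Joining two time windows

The error in (10) is too large for $L$ of order $N$. To reach longer times, set

$$k=\lceil N^{1/10}\rceil,\qquad\eta=N^{-1/50}.$$

Let $\mathbf B$ be the product of $k$ consecutive steps. Let $\mathbf B'$ be the same product after each link is deleted independently with probability $\eta$. Thus $\mathbf B'$ follows the model with average degree $(1-\eta)c$.

**Lemma 4:** *For any fixed $N\times N$ matrices $\mathbf X$ and $\mathbf Y$, with probability at least $1-e^{-\sqrt N}$,*

$$\operatorname{rank}\mathbf{YBX}\ge\min(\operatorname{rank}\mathbf{YB}',\ \operatorname{rank}\mathbf B'\mathbf X)-CN^{24/25}.$$

*The constant $C$ does not depend on $\mathbf X$ or $\mathbf Y$.*

*Proof:* Number the steps $0,\dots,k-1$. Keep each link with probability $s$, and write $\mathbf P$ for the resulting propagators and $\mathbf B_s=\mathbf P(k,0)$.

Put $\Theta=\lceil\sqrt N\rceil$. For each step $t$, draw a sequence of nodes, called *probes*, independently with probabilities proportional to $\xi_i(t)$. Also draw an independent uniform $\theta_t\in\{0,\dots,\Theta-1\}$. Form $\mathbf M_s$ by appending to $\mathbf{YB}_s\mathbf X$ the row $e_i^{\mathsf T}\mathbf P(t,0)\mathbf X$ for each of the first $\theta_t$ probes $i$ of each step $t$. This changes the rank by at most $k\Theta$.

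Adding one link $i\to j$ in step $t$ adds the matrix $w\,y_jx_i$ to $\mathbf M_s$. Here $w=w_{ij}(t)$, $x_i$ is the row $e_i^{\mathsf T}\mathbf P(t,0)\mathbf X$, and $y_j$ is the column of responses to a unit signal at $(j,t+1)$. The top block of $y_j$ is $\mathbf{YP}(k,t+1)e_j$. Its entries at the probes of steps up to and including $t$ are zero. Let $\Delta_{tij}\in\{-1,0,1\}$ be the resulting change of rank. Since the links are Poisson given the hidden parameters,

$$\frac d{ds}\mathbb E\operatorname{rank}\mathbf M_s=\sum_{t,i,j}\mathbb E\Big[\frac{c\,\xi_i(t)\zeta_j(t)}N\,\Delta_{tij}\Big].$$

*Links that raise the rank.* Put

$$D_s=\big(\min(\operatorname{rank}\mathbf{YB}_s,\operatorname{rank}\mathbf B_s\mathbf X)-\operatorname{rank}\mathbf M_s\big)_+.$$

In each step, the rows $x_i$ span a space of dimension at least $\operatorname{rank}\mathbf B_s\mathbf X$. So at least $D_s$ of them lie outside the row space of $\mathbf M_s$. Likewise, the columns $y_j$ span a space of dimension at least $\operatorname{rank}\mathbf{YB}_s$, and at least $D_s$ of them lie outside the column space. Every such pair $(i,j)$ has $\Delta_{tij}=1$.

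*Links that lower the rank.* If $\Delta_{tij}=-1$, some vector lies in the kernel of $\mathbf M_s+wy_jx_i$ but not in that of $\mathbf M_s$. A multiple $z$ of it satisfies $\mathbf M_sz=y_j$ and $x_iz=-1/w$. By the transposed argument, $x_i$ lies in the row space of $\mathbf M_s$. Hence *every* solution of $\mathbf M_sz=y_j$ has $x_iz\ne0$.

Fix $t$, $j$ and all the randomness except $\theta_t$. Suppose that, for $\theta_t=\theta$, a link from probe number $\theta+1$ to $j$ lowers the rank. For any larger $\theta_t$, this probe $i$ adds the equation $x_iz=0$ to the system $\mathbf M_sz=y_j$. The system then has no solution, so no link into $j$ in this step lowers the rank. The supposition therefore holds for at most one $\theta$.

Given the hidden parameters, probe $\theta+1$ is independent of the links and of the other probes, and its law is proportional to $\xi_i(t)$. It follows that

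$$\sum_i\xi_i(t)\,\mathbb P(\Delta_{tij}=-1\mid\text{hidden parameters})\le\frac1\Theta\sum_i\xi_i(t).$$

Combining the two cases, we obtain

$$\frac d{ds}\mathbb E\operatorname{rank}\mathbf M_s\ge\frac{kca^2}N\,\mathbb ED_s^2-kc\sqrt N.\tag{11}$$

This has two consequences. First, $\mathbb E\operatorname{rank}\mathbf{YB}_s\mathbf X$ is nondecreasing in $s$ up to an additive error $O(k\sqrt N)$. This holds for all $\mathbf X$ and $\mathbf Y$, including identity matrices. Second, since $0\le\operatorname{rank}\mathbf M_s\le N$, integrating (11) over $[1-\eta,1]$ yields an $s$ in this interval with

$$(\mathbb ED_s)^2\le\frac{N^2}{\eta kca^2}+\frac{N^{3/2}}{a^2}=O(N^{48/25}).$$

By Lemma 1, exchanging the expectation with the minimum in $D_s$ costs $O(\sqrt{kN})$. For this $s$ we conclude that

$$\begin{aligned}\mathbb E\operatorname{rank}\mathbf{YBX}&\ge\mathbb E\operatorname{rank}\mathbf M_s-O(k\sqrt N)\\&\ge\min(\mathbb E\operatorname{rank}\mathbf{YB}_s,\ \mathbb E\operatorname{rank}\mathbf B_s\mathbf X)-O(N^{24/25})\\&\ge\min(\mathbb E\operatorname{rank}\mathbf{YB}',\ \mathbb E\operatorname{rank}\mathbf B'\mathbf X)-O(N^{24/25}).\end{aligned}$$

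Finally, apply Lemma 1 with deviation $N^{9/10}$ to the three ranks in the statement. ∎

#### 5. Long time windows: proof of part (iii)

From here on $c>1$. Let $d=\lceil2N^{1/50}\rceil$ and $n=2^d$. Take consecutive blocks $\mathbf B_0,\dots,\mathbf B_n$ of $k$ steps each, with thinned versions $\mathbf B'_i$. For $i<j$ put

$$\mathbf\Pi_{ij}=\mathbf B'_j\mathbf B_{j-1}\cdots\mathbf B_{i+1}\mathbf B'_i.$$

For $i<m<j$, condition on all blocks except the $m$th and apply Lemma 4. With probability at least $1-e^{-\sqrt N}$,

$$\operatorname{rank}\mathbf\Pi_{ij}\ge\min(\operatorname{rank}\mathbf\Pi_{im},\operatorname{rank}\mathbf\Pi_{mj})-CN^{24/25}.$$

Use this at the midpoints of the $n-1$ dyadic subintervals of $[0,n]$ of length at least $2$. The errors add up only over the $d$ levels, so

$$\operatorname{rank}\mathbf B_{n-1}\cdots\mathbf B_1\ge\operatorname{rank}\mathbf\Pi_{0n}\ge\min_i\operatorname{rank}\mathbf B'_{i+1}\mathbf B'_i-O(N^{49/50}).$$

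Since $kN^{-1/6}\to0$, equation (10) and Lemmas 3(b) and 1 show that each rank on the right is at least $(\rho-\varepsilon/2)N$ with probability at least $1-e^{-\sqrt N}$. We have $2ne^{-\sqrt N}\le e^{-N^{1/3}}$ and $n-1\ge\exp(N^{1/50})$. Removing factors from an end of a product cannot lower its rank. Therefore

$$\mathbb P\big(\operatorname{rank}\mathbf P(0,-T)<(\rho-\varepsilon)N\big)\le e^{-N^{1/3}}\qquad\text{for }T\le\exp(N^{1/50}).\tag{12}$$

Conversely, $\operatorname{rank}\mathbf P(0,-T)\le\operatorname{rank}\mathbf P(0,-L)$ for $T\ge L$. Equation (10) and Lemma 3(a) give the matching upper bound. ∎

### B. The controllable subspace

We separate signals that spread to many nodes from those that do not. Set

$$K=12\lceil\log^2N\rceil,\qquad\Lambda=\log^3N.$$

A vector $x\in\mathbb F^N$ is *heavy* at time $r$ if $\sum_{i:x_i\ne0}\xi_i(r)\ge\Lambda$.

#### 1. Heavy signals

**Lemma 5:** *Let $X,U\subseteq\mathbb F^N$ be fixed subspaces with $\dim X\le K$ and $\operatorname{codim}U\ge\varepsilon N$. The probability that some $x\in X$ is heavy at time $r$ and satisfies $\mathbf A(r)x\in U$ is negligible.*

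*Proof:* Choose a set $I$ of coordinates with $\mathbb F^N=U\oplus\operatorname{span}(e_j:j\in I)$. Condition on the hidden parameters and on the rows of $\mathbf A(r)$ outside $I$. The condition $\mathbf A(r)x\in U$ becomes a system of equations $(\mathbf A(r)x)_j=\varphi_j(x)$, $j\in I$, with fixed linear forms $\varphi_j$. The remaining rows are independent. Expose them one at a time, and follow the subspace of $X$ that satisfies the equations seen so far.

Suppose that this subspace contains a heavy vector $x$. The links from its support into the next node $j$ have total intensity at least $\mu=ca\Lambda/N\le1$. Split off an independent Poisson part of intensity exactly $\mu$, and condition on the rest of the row. A single link in this part always changes $(\mathbf A(r)x)_j$. So the equation fails for $x$ either when the part is empty, or whenever it contains exactly one link. The dimension thus drops with probability at least $\mu e^{-\mu}\ge\mu/3$.

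If a heavy vector satisfies all the equations, this estimate applies at every stage, and yet there are fewer than $K$ drops. The probability of this is at most $\mathbb P({\rm Bin}(|I|,\mu/3)<K)\le e^{-\varepsilon ca\Lambda/24}$, by Chernoff's bound. ∎

#### 2. Light signals

Fix $t<0$ and put $t'=\min(t+K,0)$. A *trajectory* is a sequence

$$x(r)=\sum_{s=t}^ru_s\mathbf P(r,s)e_v,\qquad t\le r\le t',$$

with $u_s\in\mathbb F$ and $u_t\ne0$. We call it *light* if $x(r)$ is not heavy at any time $r<t'$ and, in the case $t'=0$, also $x(0)=0$.

**Lemma 6:** *The probability that $(v,t)$ has a path to layer $t'$ and that a light trajectory exists is $O(\kappa)$.*

*Proof:* We explore the layers $t,\dots,t'$ and group the nodes that we meet into *families*. The first family has root $(v,t)$. In layer $r<t'$, we *stop* every family whose nodes in that layer have total out-parameter at least $\Lambda$. We then reveal all links that leave the layer-$r$ nodes of the other families.

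In layer $r+1$, a node other than $v$ that is hit by exactly one revealed link joins the family of that link. The node $v$, and every node hit by several revealed links, becomes the root of a new family. A *collision* is a pair of revealed links with the same endpoint, or a revealed link that ends at $v$.

Given a light trajectory, call a family *charged* if the state of its root is nonzero. We claim that the support of $x(r)$ consists exactly of the layer-$r$ nodes of the charged families, and that no charged family is ever stopped. Suppose that the support has this form in layer $r<t'$. Since $x(r)$ is not heavy, no charged family is stopped there, so all links leaving the support are revealed. In the next layer, a node that joins a family receives a nonzero multiple of its parent's state. A node that belongs to no family receives zero. The claim follows by induction.

The exploration can be generated by giving each family an independent Galton–Watson tree. Each individual has its own copy of $\xi$ and ${\rm Poisson}(c\xi)$ children. A child born in step $r$ receives endpoint $j$ with probability $\pi_j=\zeta_j(r)/N$, independently of the shapes of the trees. The family follows its tree until it is stopped, except that individuals involved in a collision are removed together with their descendants. Write $\mathcal T_s$ for the tree of $(v,s)$. Let $q=1-S_{\rm out}$ be the extinction probability, and let $\lambda=G'_{\rm out}(q)<1$.

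We first exclude three events, following the exploration only up to the step in which a second collision appears. Until then there are at most $K+2$ families.

*(E1) Some family reveals more than $\Lambda^2$ links in one step.* Each such number is Poisson with mean at most $c\Lambda$, so this event has negligible probability.

*(E2) There are at least two collisions.* Outside (E1), at most $(K+2)\Lambda^2$ endpoints are drawn per step. Two given endpoints coincide with probability $\kappa$, and a given endpoint equals $v$ with probability $1/N\le\kappa$. Two distinct prescribed coincidences occur together with probability at most $\max(\kappa^2,\kappa/N,\sum_j\pi_j^3)\le\kappa^{3/2}$. By (3), this event has probability $\kappa^{3/2}(\log N)^{O(1)}=o(\kappa)$. The same count shows that with probability $1-o(1)$ there is no collision at all.

*(E3) There is at most one collision, and some family is present and not stopped in $K/3$ consecutive layers before $t'$.* These layers contain $j=K/12$ consecutive steps without a collision. At both ends of this stretch, the family has between $1$ and $m=\lceil\Lambda/a\rceil$ nodes. So one of at most $m$ individuals has between $1$ and $m$ descendants $j$ generations later. With $G_j$ the $j$th iterate of $G_{\rm out}$, the probability of this for a given individual is at most

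$$(1-1/m)^{-m}\,\big[G_j(1-1/m)-G_j(0)\big].$$

Since $G'_{\rm out}(1)=c>1$, it takes $O(\log m)$ iterations to bring $1-1/m$ below a fixed number smaller than $1$. After that, both iterates approach $q$ geometrically, because $\lambda<1$. The bound is thus $e^{-\Omega(K)}$. It stays negligible after summing over families, layers and individuals.

Suppose now that none of these events occurs, that $(v,t)$ has a path to layer $t'$, and that a light trajectory exists. A family that is never stopped has no node $K/3$ or more layers after its root. Hence every charged family rooted no later than $t+K/3$ dies out before layer $t'$. For $t'=t+K$ this is immediate, and for $t'=0$ it follows from $x(0)=0$.

In particular, the family of $(v,t)$ dies out. Since $(v,t)$ has a path to layer $t'$, one of the links $e$ of this family takes part in the unique collision. Its endpoint $y$ is a root in a layer no later than $t+K/3$. If the family of $y$ were charged, it would also die out. These two families would then contain every node reachable from $(v,t)$, a contradiction.

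So the state of $y$ is zero, although $e$ carries a nonzero signal. There are two possibilities.

1. The link $e$ ends at $v$. Then $\mathcal T_t$ becomes finite when $e$ and its descendants are removed.
2. A second link $e'$ into $y$ comes from a charged family. Its root is an intervention point $(v,s)$ earlier than $y$, possibly with $s=t$, so this family dies out too. Then $\mathcal T_t$ and $\mathcal T_s$ become finite when $e$, $e'$ and their descendants are removed.

The expected number of individuals in generation $j$ whose removal leaves a finite tree is $\lambda^j$, since each ancestor contributes a factor $\mathbb E[Dq^{D-1}]=\lambda$. For two individuals of the same tree, their last common ancestor contributes $G''_{\rm out}(q)$ instead, which is finite because $q<1$. When $s>t$, the generations of $e$ and $e'$ determine $s$. The two possibilities therefore have total probability at most

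$$\frac1N\sum_{j\ge1}\lambda^j+\kappa\sum_{j,j'\ge1}\lambda^{j+j'}+\kappa\,G''_{\rm out}(q)\sum_{i,j\ge0}\lambda^{i+2j}=O(\kappa).\qquad∎$$

#### 3. $N_w(\Delta t)$ below saturation: proof of part (i)

Let $F_t=\operatorname{span}(f_s:t<s\le0)$. Call the time $t$ *lost* if $(v,t)$ has a path to layer $0$ but $f_t\in F_t$. Then $N_{\rm R}-N_w$ is the number of lost times in $(-\Delta t,0]$, and $t=0$ is never lost. We claim that for fixed $\varepsilon'>0$ and $-N^2\le t<0$,

$$\mathbb P\big(t\text{ is lost and }\dim F_t\le(\rho-2\varepsilon')N\big)=O(\kappa).\tag{13}$$

A lost time gives a relation $\sum_{s\ge t}u_sf_s=0$ with $u_t\ne0$. The corresponding trajectory satisfies $\mathbf P(0,r)x(r)\in F_r$, and $x(0)=0$ if $t'=0$. If it is light, Lemma 6 applies. Otherwise $x(r)$ is heavy at some time $r<t'$, and

$$x(r)\in X_r:=\operatorname{span}(\mathbf P(r,s)e_v:t\le s\le r),\qquad\mathbf A(r)x(r)\in U_r:=\{y:\mathbf P(0,r+1)y\in F_r\}.$$

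The space $X_r$ has dimension at most $K$ and depends only on steps before $r$. The space $U_r$ depends only on steps after $r$, and

$$\operatorname{codim}U_r\ge\operatorname{rank}\mathbf P(0,r+1)-\dim F_r.$$

Since $F_r\subseteq F_t$, equation (12) shows that on the event in (13) this codimension is at least $\varepsilon'N$, apart from a negligible probability. Condition on all steps except $r$, apply Lemma 5, and sum over the at most $K$ values of $r$. This proves (13).

It remains to bound $\dim F_t\le N_{\rm R}$. The probability that $(v,t)$ has a path of length $j$ is at most the probability that the Galton–Watson tree survives $j$ generations. Fix $j$ so that the latter is below $S_{\rm out}+\varepsilon/2$. These events are independent for times at least $j$ apart. Hoeffding's inequality, applied to each residue class modulo $j$, gives constants $C',b>0$ with

$$\mathbb P\big(N_{\rm R}(\Delta t)>(S_{\rm out}+\varepsilon)\Delta t\big)\le C'e^{-b\Delta t}\qquad\text{for all }\Delta t.\tag{14}$$

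Apply (14) at the control time $\lfloor(1-\varepsilon)\Delta\tau^*N\rfloor$, with $\varepsilon S_{\rm out}/2$ in place of $\varepsilon$. Except with negligible probability, $N_{\rm R}\le(1-\varepsilon/2)\rho N$ at this control time and at all shorter ones. Summing (13) over $t$, with $\varepsilon'=\varepsilon\rho/4$, proves (5). ∎

#### 4. $N_w(\Delta t)$ for arbitrary control times: proof of part (ii)

Let $-N^2\le t<0$, and run the exploration of Lemma 6. With probability $S_{\rm out}-o(1)$, the tree $\mathcal T_t$ is infinite, there is no collision, and (E3) does not occur. The family of $(v,t)$ then either reaches layer $0$ or is stopped at some time $r<t'$.

In the second case $\mathbf P(r,t)e_v$ is heavy. Apply Lemma 5 to its span and to $U=\ker\mathbf P(0,r+1)$, whose codimension is bounded below by (12). Summing over $r$, we see that $f_t\ne0$, apart from a negligible probability. Hence $(v,t)$ has a path to layer $0$ with probability at least $S_{\rm out}-o(1)$, uniformly in $t$. Together with (14), this shows that $N_{\rm R}/\Delta t\to S_{\rm out}$ in probability when $\Delta t\to\infty$ and $\Delta t\le N^2$.

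Now let $\Delta t\to\infty$ at any rate, and put $\Delta t'=\min(\Delta t,\lfloor(1-\varepsilon)\Delta\tau^*N\rfloor)$. By part (i) and $\kappa\to0$, with high probability

$$N_w(\Delta t)\ge N_w(\Delta t')\ge(1-\varepsilon)S_{\rm out}\Delta t'\ge(1-3\varepsilon)\min(S_{\rm out}\Delta t,\rho N).$$

For the upper bound, (2) and (14) give $N_w\le(S_{\rm out}+\varepsilon)\Delta t$ with high probability. Moreover, all columns $f_t$ with $t\le-L$ lie in the image of $\mathbf P(0,-L)$. By (10) and Lemma 3(a), for a suitable fixed $L$ we have with high probability

$$\sup_{\Delta t}N_w(\Delta t)\le L+\operatorname{rank}\mathbf P(0,-L)\le(\rho+2\varepsilon)N.\tag{15}$$

This proves (6) for $N_w$. The statement for $N_{\rm C}$ is the special case of algebraically independent real weights. ∎

*Note:* The derivation of (15) does not use $c>1$. For $c\le1$ it gives $N_{\rm C}/N\to0$, as stated in Sec. III.
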